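# A Short Proof of the Convergence Bound for Federated SVRG Based Model Integration

Claude

*Autonomous unpublished manuscript*

***Abstract*: Jiang, Wu, Zheng, Bennis and You bound the final loss of a federated stochastic variance reduced gradient (SVRG) algorithm for convex, smooth, Lipschitz losses with bounded gradient divergence. Their bound applies when the stepsize is small and the loss gaps stay above a threshold. This paper gives a short, self-contained proof of that bound, after correcting two misprints that make its printed form false. Each local update is treated as an inexact gradient step on the global loss. Once a constant is subtracted from the loss, the classical telescoping argument for gradient descent applies, and aggregation is handled by Jensen's inequality. The distance between federated and centralized iterates is never estimated. Under the same hypotheses, the proof improves the bound by a factor of at least two and removes its exponential dependence on the number of local steps.**

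***Index Terms*: Federated learning, SVRG, convergence bound, inexact gradient descent, last iterate.**

## I. Introduction

In federated learning (FL), several nodes train copies of a model on their own data and periodically average them. Jiang *et al.* [1] use this framework to build a content popularity predictor across the fog access points (F-APs) of a radio access network. Their algorithm is the federated SVRG method of [2]. Their main theoretical result [1, Theorem 3] bounds the loss of its final model.

The proof in [1] adapts that of Wang *et al.* [3, Lemma 2], and we know of no other proof of this bound. It restarts an auxiliary centralized gradient descent in every round. Two inductions bound the drift of the local models and of their average from the auxiliary run. Three further lemmas show that the reciprocal of the loss gap grows along that run. Finally, the reciprocals are joined across rounds, with an error term at each restart.

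A separate line of work studies gradient descent with errors on a single machine. In [4], the exact method was analyzed by telescoping squared distances and using monotonicity of the loss. In [5] and [6], inexact gradients were treated, with guarantees for an averaged iterate of the basic method. In [7, Sec. 3.9], the telescoping analysis is presented for iterates that stay within a given distance of a minimizer, and it covers the last iterate when the losses decrease. In [8], early stopping was shown to reach a gap of five times the gradient error times the initial distance. The last iterate without stopping is also treated there, up to a constant factor. Our one-step estimates, the telescoping sum, and the idea of an error floor equal to gradient error times distance all come from this literature.

The contributions of this paper are as follows.

1) For a smooth convex loss with bounded gradient divergence and a small stepsize, we show that the excess of the loss over an explicit floor obeys a linear recursion. The recursion survives aggregation and takes the place of monotonicity. This gives a bound on the final model with no drift analysis.
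2) We show that the hypotheses of [1, Theorem 3] make the floor a fraction of the final gap. The theorem then follows by rearrangement, in a stronger form.
3) We identify two misprints in the statement of [1, Theorem 3] and show that both must be corrected. The corrected form is the one used in the proof in [1], and it agrees with [3].

Section II describes the algorithm. Section III states the results and compares the two proofs. Section IV gives the counterexamples, and Section V concludes. The complete proof is in Appendices A–C.

## II. System Model

Consider $K$ F-APs, each holding finitely many training samples. Sample $i$ has a differentiable loss $v_i:\mathbb{R}^S\to\mathbb{R}$, and the global loss $V$ is the average of all sample losses. Training consists of $Z\ge1$ rounds of $\tau\ge1$ local steps with stepsize $\eta>0$. Put $T=Z\tau$.

Round $l$ starts with every F-AP holding the global model $\boldsymbol a=\boldsymbol a((l-1)\tau)$. In a local step, an F-AP with current model $\boldsymbol x$ draws one of its samples $i$ and moves to

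$$\boldsymbol x^+=\boldsymbol x-\eta\big[\nabla v_i(\boldsymbol x)-\nabla v_i(\boldsymbol a)+\nabla V(\boldsymbol a)\big].\tag{1}$$

After $\tau$ steps, all local models are replaced by their average $\boldsymbol a(l\tau)$, taken with fixed weights $w_m\ge0$ that sum to one. This covers both the uniform weights of [1, Algorithm 3] and the sample-size weights of [1, Appendix C].

Let $\boldsymbol a_m(t)$ be the model of F-AP $m$ after $t$ steps, taken after aggregation when $\tau$ divides $t$. The output is $\boldsymbol a^f=\boldsymbol a(T)$. All results below hold for every realization of the sample draws.

The hypotheses in [1] also refer to centralized runs, defined for $(l-1)\tau\le t\le l\tau$ by

$$\boldsymbol a_{[l]}((l-1)\tau)=\boldsymbol a((l-1)\tau),\qquad \boldsymbol a_{[l]}(t+1)=\boldsymbol a_{[l]}(t)-\eta\nabla V(\boldsymbol a_{[l]}(t)).\tag{2}$$

The loss is measured against a reference model $\boldsymbol a^*$. In [1], it minimizes $V$ over the nonnegative orthant. Here it may be any point, so constrained and unconstrained minimizers are both covered.

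## III. Performance Analysis

### A. The Target Bound

The following is the standing assumption of [1], with $\rho,\beta>0$ and $\delta\ge0$.

*Assumption 1:* For every sample $i$:

1) $v_i$ is convex;
2) $v_i$ is $\rho$-Lipschitz;
3) $v_i$ is $\beta$-smooth, meaning that $\nabla v_i$ is $\beta$-Lipschitz;
4) $\|\nabla v_i(\boldsymbol x)-\nabla V(\boldsymbol x)\|\le\delta$ for all $\boldsymbol x$.

The average $V$ inherits the first three properties. Fix $R>0$ with $\|\boldsymbol a((l-1)\tau)-\boldsymbol a^*\|\le R$ for $l=1,\dots,Z$. In [1], $R$ is the largest of these distances. Define

$$f(\boldsymbol x)=V(\boldsymbol x)-V(\boldsymbol a^*),\qquad \sigma=\frac1{R^2},\qquad g(\tau)=\frac{2\delta}{\beta}\big((1+\eta\beta)^\tau-1\big).\tag{3}$$

The statement to be proved, [1, Theorem 3], is the following. Suppose that Assumption 1 holds and $\eta\beta<1$. Let $\epsilon>0$ satisfy $f(\boldsymbol a^f)\ge\epsilon$ and $f(\boldsymbol a_{[l]}(t))\ge\epsilon$ along every centralized run. If

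$$\kappa\triangleq\eta\sigma\Big(1-\frac{\beta\eta}{2}\Big)-\frac{\rho g(\tau)}{\tau\epsilon^2}>0,\qquad\text{then}\qquad f(\boldsymbol a^f)\le\frac1{T\kappa}.\tag{4}$$

The printed statement omits two squares. It has $1/R$ in the definition of $\sigma$, and $\epsilon$ in place of $\epsilon^2$ in the positivity condition. The proof in [1] needs these squares at its equations (42) and (55), respectively. Section IV shows that neither can be omitted.

### B. Main Results

Put $\Delta=2\delta$. The update (1) can be written as

$$\boldsymbol x^+=\boldsymbol x-\eta\big(\nabla V(\boldsymbol x)+\boldsymbol e\big),\qquad\|\boldsymbol e\|\le\Delta,\tag{5}$$

because $\boldsymbol e=[\nabla v_i(\boldsymbol x)-\nabla V(\boldsymbol x)]-[\nabla v_i(\boldsymbol a)-\nabla V(\boldsymbol a)]$. This is the only property of SVRG that we use.

Let $d(\boldsymbol x)$ be the distance from $\boldsymbol x$ to the set $\{f\le0\}$. When $V$ is convex, this set is closed and convex, and it contains $\boldsymbol a^*$. Hence $d$ is $1$-Lipschitz, $d^2$ is convex, and $d\le R$ at the start of every round.

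*Lemma 1:* Let $V$ be convex and $\beta$-smooth, and let $\eta\beta\le1$. For any vectors $\boldsymbol x$ and $\boldsymbol e$, put $\boldsymbol p=\nabla V(\boldsymbol x)$, $\boldsymbol y=\boldsymbol x-\eta\boldsymbol p$ and $\boldsymbol x^+=\boldsymbol y-\eta\boldsymbol e$. Then

$$2\eta f(\boldsymbol x^+)\le2\eta f(\boldsymbol x)-\eta^2\|\boldsymbol p\|^2+\eta^2\|\boldsymbol e\|^2\le d(\boldsymbol x)^2-d(\boldsymbol y)^2+\eta^2\|\boldsymbol e\|^2,\tag{6}$$

and

$$f(\boldsymbol x)\le\|\boldsymbol p\|\,d(\boldsymbol x),\qquad d(\boldsymbol y)\le d(\boldsymbol x).\tag{7}$$

*Proof:* Given in Appendix A.

*Theorem 1:* Let $V$ be convex and $\beta$-smooth, let item 4) of Assumption 1 hold, and let $\eta\beta\le1$. With $\bar R=R+\tau\eta\Delta$,

$$f(\boldsymbol a^f)\le\frac{R^2}{2\eta T}+\Delta\bar R.\tag{8}$$

*Proof:* Given in Appendix B.

The first term of (8) is the classical rate of gradient descent, and the second is the error floor. The next theorem absorbs the floor into the left-hand side.

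*Theorem 2:* Let Assumption 1 hold, and suppose that for some $\epsilon>0$:

1) $\eta\beta\le1$;
2) $\sigma>2\rho\delta/\epsilon^2$;
3) $f(\boldsymbol a_{[1]}(\tau))\ge\epsilon$;
4) $f(\boldsymbol a^f)\ge\epsilon$.

Then

$$V(\boldsymbol a^f)-V(\boldsymbol a^*)\le\frac{1}{2\eta T\,\big(\sigma-2\rho\delta/\epsilon^2\big)}.\tag{9}$$

In particular, the hypotheses of (4) imply $f(\boldsymbol a^f)\le1/(2T\kappa)$, so (4) holds.

*Proof:* Given in Appendix C.

Theorem 2 needs the centralized hypothesis at a single point of the first round. Its bound has no explicit dependence on $\tau$ at fixed $T$, although $\sigma$ and the admissible values of $\epsilon$ still depend on the run, as they do in [1]. It does not supersede [3, Lemma 2], which concerns full local gradients and has an error term that vanishes at $\tau=1$.

### C. Comparison of the Proofs

Table I shows what becomes of each part of the earlier argument. The drift estimates and the reciprocal-gap analysis are removed entirely. The first centralized run appears only because condition 3) is phrased in terms of it, and it is never compared with a federated iterate.

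TABLE I. COMPONENTS OF THE TWO PROOFS.

| Component in [1] | Counterpart here |
|---|---|
| Drift of each local model (Lemma 1) | Not needed |
| Drift of the averaged model (Theorem 2) | Not needed |
| Distance and descent estimates (Lemmas 2 and 3) | One chain of inequalities, (6) |
| Growth of the reciprocal gap (Lemma 4) | Two linear recursions, (12) |
| Joining rounds and passing to the output (equations (45)–(56)) | Jensen's inequality and the estimate (14) |

## IV. Numerical Counterexamples

Take $S=K=Z=\tau=1$ and a single sample with loss

$$V(a)=\begin{cases}a^2,&|a|\le100,\\200|a|-10^4,&|a|>100.\end{cases}$$

Assumption 1 holds with $\rho=200$, $\beta=2$ and any $\delta\ge0$, and the minimizer is $a^*=0$. Let $\eta=1/4$ and $a(0)=100$. Then $a^f=a_{[1]}(1)=50$, the final gap is $2500$, and $\eta(1-\beta\eta/2)=3/16$.

*The square in $\sigma$.* Take $\delta=0$, $\epsilon=1$ and the printed value $\sigma=1/100$. All hypotheses hold, with either form of the positivity condition. The claimed bound is $1600/3$, which is less than $2500$.

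*The square in the positivity condition.* Take the corrected value $\sigma=10^{-4}$, with $\delta=10^{-8}$ and $\epsilon=0.1$. Then $\rho g(1)=10^{-6}$, so

$$\frac{\rho g(1)}{\epsilon}=10^{-5}<\frac{3\sigma}{16}<10^{-4}=\frac{\rho g(1)}{\epsilon^2}.$$

The printed condition holds, but the claimed upper bound is negative.

## V. Conclusions

Under Assumption 1 and its stepsize and threshold conditions, the corrected convergence bound of [1] follows from the classical analysis of gradient descent, applied to a shifted loss. Since the quantities tracked are convex, aggregation adds no error. The resulting bound is at most half the original one and contains no exponential term.

## Appendix A. Proof of Lemma 1

Smoothness and $\eta\beta\le1$ give

$$f(\boldsymbol x^+)\le f(\boldsymbol x)-\eta\,\boldsymbol p^T(\boldsymbol p+\boldsymbol e)+\frac\eta2\|\boldsymbol p+\boldsymbol e\|^2=f(\boldsymbol x)-\frac\eta2\|\boldsymbol p\|^2+\frac\eta2\|\boldsymbol e\|^2,$$

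which is the first inequality of (6).

Let $\boldsymbol z$ be the point of $\{f\le0\}$ nearest to $\boldsymbol x$. Convexity gives $f(\boldsymbol x)\le\boldsymbol p^T(\boldsymbol x-\boldsymbol z)\le\|\boldsymbol p\|\,d(\boldsymbol x)$. Therefore

$$2\eta f(\boldsymbol x)-\eta^2\|\boldsymbol p\|^2\le2\eta\,\boldsymbol p^T(\boldsymbol x-\boldsymbol z)-\eta^2\|\boldsymbol p\|^2=\|\boldsymbol x-\boldsymbol z\|^2-\|\boldsymbol y-\boldsymbol z\|^2\le d(\boldsymbol x)^2-d(\boldsymbol y)^2,$$

which is the second inequality of (6).

If $f(\boldsymbol y)>0$, then (6) with $\boldsymbol e=\boldsymbol 0$ gives $d(\boldsymbol y)\le d(\boldsymbol x)$. Otherwise $d(\boldsymbol y)=0$. ∎

## Appendix B. Proof of Theorem 1

By (5) and (7), every local step satisfies $d(\boldsymbol x^+)\le d(\boldsymbol y)+\eta\Delta\le d(\boldsymbol x)+\eta\Delta$. A round starts with $d\le R$ and has $\tau$ steps. Thus, at every local step,

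$$d(\boldsymbol y)+\eta\Delta\le d(\boldsymbol x)+\eta\Delta\le\bar R.$$

Adding $d(\boldsymbol x^+)^2\le(d(\boldsymbol y)+\eta\Delta)^2$ to (6) gives

$$d(\boldsymbol x^+)^2+2\eta f(\boldsymbol x^+)\le d(\boldsymbol x)^2+2\eta\Delta\big(d(\boldsymbol y)+\eta\Delta\big)\le d(\boldsymbol x)^2+2\eta\Delta\bar R.\tag{10}$$

Next, $\Delta^2-\|\boldsymbol p\|^2\le2\Delta(\Delta-\|\boldsymbol p\|)$, and $\|\boldsymbol p\|\ge f(\boldsymbol x)/\bar R$ by (7). The first inequality of (6) therefore gives

$$f(\boldsymbol x^+)\le f(\boldsymbol x)+\eta\Delta\big(\Delta-\|\boldsymbol p\|\big)\le f(\boldsymbol x)-\frac{\eta\Delta}{\bar R}\big(f(\boldsymbol x)-\Delta\bar R\big).\tag{11}$$

Define

$$u_t=\sum_{m=1}^Kw_mf(\boldsymbol a_m(t))-\Delta\bar R,\qquad s_t=\sum_{m=1}^Kw_m\,d(\boldsymbol a_m(t))^2,\qquad q=1-\frac{\eta\Delta}{\bar R}\in(0,1].$$

Average (10) and (11) over the F-APs. By Jensen's inequality, aggregation increases neither the average of $f$ nor the average of $d^2$. Hence, for all $0\le t<T$,

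$$2\eta u_{t+1}\le s_t-s_{t+1},\qquad u_{t+1}\le q\,u_t.\tag{12}$$

Since $u_T=f(\boldsymbol a^f)-\Delta\bar R$, the bound (8) is immediate if $u_T\le0$. If $u_T>0$, the second inequality of (12), read backwards from $T$, gives $u_t\ge u_T$ for all $t\le T$. Summing the first then gives $2\eta Tu_T\le s_0\le R^2$, which is (8). ∎

## Appendix C. Proof of Theorem 2

Put $\theta=\rho\Delta R^2/\epsilon^2$, so that condition 2) reads $\theta<1$. We show that the floor $\Delta\bar R$ is at most $\theta\epsilon$.

Let $r=d(\boldsymbol a_{[1]}(\tau))$, and apply (6) with $\boldsymbol e=\boldsymbol 0$ along the first centralized run. The first inequality shows that $f$ is nonincreasing, so $f\ge\epsilon$ throughout the run by condition 3). Telescoping (6), and using the Lipschitz property at the endpoint, we obtain

$$r^2+2\tau\eta\epsilon\le R^2,\qquad\epsilon\le\rho r.\tag{13}$$

Hence $\epsilon\Delta r\le\rho\Delta r^2\le\theta\epsilon^2$, so $\Delta r\le\epsilon$. It follows that

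$$2r\bar R=2rR+2\tau\eta\Delta r\le R^2+r^2+2\tau\eta\epsilon\le2R^2.\tag{14}$$

Thus $\epsilon\Delta\bar R\le\rho\Delta r\bar R\le\rho\Delta R^2=\theta\epsilon^2$, as claimed.

Theorem 1 and condition 4) now give

$$f(\boldsymbol a^f)\le\frac{R^2}{2\eta T}+\theta f(\boldsymbol a^f),$$

which rearranges to (9).

Finally, Bernoulli's inequality gives $g(\tau)\ge2\delta\eta\tau$, so $\kappa\le\eta(\sigma-2\rho\delta/\epsilon^2)$. The hypotheses of (4) therefore imply conditions 1)–4), and (9) yields $f(\boldsymbol a^f)\le1/(2T\kappa)$. ∎
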